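\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\pa}{pa}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}

\begin{document}

\title{Global Identifiability and Exact Recovery of\\ Gaussian Chain Graph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian chain graph model describes causal relations by a coefficient matrix $B$, and symmetric dependence by the precision matrix $\Omega$ of the noise. Zhao, Zhang and Wang proved that $(\Omega,B)$ is locally identifiable under a transversality condition and an eigenvalue condition, and that the graph can be recovered under a further irrepresentable condition. We prove global identifiability for every $B$ and almost every $\Omega$, under one structural condition that is strictly weaker than transversality. An example on ten nodes shows that the exceptional null set cannot be removed. The same condition guarantees that the fitted equations are causally correct when there are hidden variables. We also give an estimator that recovers the exact graph without irrepresentability, with a finite-sample guarantee and a root-$n$ rate. It can be computed in polynomial time when the rank and the undirected degree are bounded.
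\end{abstract}

\section{Introduction}\label{sec:intro}

Graphical models summarize the dependence among many variables in one diagram. Undirected graphs describe conditional dependence, directed acyclic graphs (DAGs) describe cause and effect, and chain graphs \cite{LW} contain edges of both kinds. Under the Andersson--Madigan--Perlman (AMP) interpretation \cite{AMP}, a Gaussian chain graph model is a linear structural equation model $x=Bx+\epsilon$. The arrows are read from $B$, and the undirected edges from the precision matrix $\Omega$ of $\epsilon$. Many pairs $(\Omega,B)$ give the same distribution, so the basic question is when the data single out the true pair.

Methods based on conditional independence, such as those in \cite{Javidian}, assume faithfulness and recover a Markov equivalence class. The graph itself is identified by Pe\~na \cite{Pena} under equal noise variances, and by Wang and Bhattacharyya \cite{WB} under inequalities for determinants of conditional covariance matrices. These conditions depend on the units in which the variables are measured.

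The work closest to ours is that of Zhao, Zhang and Wang \cite{ZZW}. They write the precision matrix of $x$ as $\Omega+L$, with $\Omega$ sparse and $L$ of low rank, and impose the transversality condition of \cite{CSPW}. If the nonzero eigenvalues of $L$ are also distinct, they show that the true pair is unique within a small neighborhood. Under an additional irrepresentable condition, they show that a procedure based on convex optimization recovers the graph for a fixed number of nodes. Fang, Qiao and Wang \cite{FQW} extend this approach to time series. Their identifiability theorem is also local, and their consistency result also uses irrepresentability. These theorems do not exclude a distant pair, with a different causal ordering, that satisfies the same identifiability conditions and gives the same distribution.

This paper proves a global theorem. We replace transversality by a weaker property, which we call being \emph{anchored}. For every $B$ and almost every $\Omega$, any anchored pair with the same distribution is either the true pair or a denser pair obtained by merging true chain components. In particular, outside a null set the theorem of \cite{ZZW} holds with no neighborhood, no eigenvalue condition and no rank bound. The null set is unavoidable, since two transversal pairs can have the same distribution and opposite arrows. The weaker condition also has a wider scope. On any fixed graph with an arrow, transversality fails for almost all parameters, whereas on many graphs with hubs almost all parameters are anchored. We then extend the result to hidden variables, and construct an estimator that is consistent without irrepresentability.

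The proof perturbs the true noise precision by a matrix of rank one and follows the effect on a competing pair. Several earlier ideas are related. Generic global identifiability is a classical topic in factor analysis \cite{BtB}, and tangent spaces are used to prove it for tensors in \cite{CO}. Changes in the noise are used for causal discovery in \cite{backshift}, where they are observed across environments; here they occur only in the proof. Genericity assumptions are used to detect confounding in \cite{JS}. Our null set arises as in the usual argument for faithfulness \cite{LPM}, and our estimator adds a test to the sparsest permutation principle of \cite{RU}.

Section \ref{sec:model} describes the model. Section \ref{sec:method} gives the identifiability theorems and the algorithm, and Section \ref{sec:theory} gives the statistical guarantees. Section \ref{sec:examples} contains three exact examples, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

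We write $[p]=\{1,\dots,p\}$, and $e_i$ for the $i$th coordinate vector. For a matrix $A$, the set of positions of its nonzero entries is $\supp(A)$, their number is $\|A\|_0$, and the column space is $\col(A)$. The spectral, Frobenius and entrywise maximum norms are $\|A\|_2$, $\|A\|_F$ and $\|A\|_{\max}$. The submatrix with rows in $X$ and columns in $Y$ is $A_{X,Y}$, and a dot in place of $X$ or $Y$ means all indices.

\section{Chain graph model}\label{sec:model}

Consider the model
\begin{equation}\label{eq:model}
x=Bx+\epsilon,\qquad \epsilon\sim N(0,\Omega^{-1}),
\end{equation}
where $B=(\beta_{ij})$ and $\Omega=(\omega_{ij})\succ0$ are $p\times p$ matrices. Its graph $\cG$ has an arrow $j\to i$ when $\beta_{ij}\ne0$, and an undirected edge $i-j$ when $i\neq j$ and $\omega_{ij}\ne0$. The connected components of the undirected part are the \emph{chain components}. We write $\pa(\cdot)$ for the parents of a node or a set of nodes.

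An ordered partition $\pi=(\pi_1,\dots,\pi_m)$ of $[p]$ is \emph{compatible} with $(\Omega,B)$ if, with respect to $\pi$, the matrix $\Omega$ is block diagonal and $B$ is strictly block lower triangular. Throughout, a \emph{pair} is an $(\Omega,B)$ that has a compatible partition; such pairs are called CG-feasible in \cite{ZZW}. A \emph{causal ordering} is a compatible partition whose blocks are the chain components. Every pair has one, obtained by refining a compatible partition. The precision matrix of $x$ is
\begin{equation}\label{eq:decomp}
\Theta=(I-B)^\top\Omega(I-B)=:\Omega+L,
\end{equation}
and we call the pair a \emph{representation} of $\Theta$. Since $L=B^\top\Omega(B-I)-\Omega B$,
\begin{equation}\label{eq:col}
\col(L)\subseteq\col(B^\top)+\col(\Omega B).
\end{equation}

For each $\Theta\succ0$ and each $\pi$, exactly one representation of $\Theta$ is compatible with $\pi$. It is the block Cholesky factorization, obtained by regressing each block on the earlier ones. With $\Sigma=\Theta^{-1}$, $\tau=\pi_k$ and $\cC=\pi_1\cup\dots\cup\pi_{k-1}$, it is given by
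\begin{equation}\label{eq:chol}
B_{\tau,\cC}=\Sigma_{\tau,\cC}(\Sigma_{\cC,\cC})^{-1},\qquad
\Omega_{\tau,\tau}=\big(\Sigma_{\tau,\tau}-\Sigma_{\tau,\cC}(\Sigma_{\cC,\cC})^{-1}\Sigma_{\cC,\tau}\big)^{-1}.
\end{equation}
We denote it by $(\Omega_\pi(\Theta),B_\pi(\Theta))$, and put $L_\pi(\Theta)=\Theta-\Omega_\pi(\Theta)$. These are rational functions without poles on the positive definite cone. In particular, $\Theta$ has finitely many representations, so every pair is locally identifiable without any assumption. The real difficulty is to choose among these representations.

The true pair is denoted by $(\Omega^*,B^*)$ and its graph by $\cG^*$. To allow hidden variables, we let it have $q\ge p$ nodes, of which the first $p$ are observed. We take $q=p$ unless we say otherwise. Let $H$ consist of the first $p$ rows of $(I-B^*)^{-1}$. If the true noise precision is replaced by $W\succ0$, the observed precision matrix becomes
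\[
\Theta(W)=(HW^{-1}H^\top)^{-1}.
\]
The data have precision matrix $\Theta^*=\Theta(\Omega^*)$.

\section{Proposed method}\label{sec:method}

\subsection{Identifiability of $\cG$}

For a pair $(\Omega,B)$, let $P$ be the orthogonal projection onto $\ker L$, and define
\[
\cS(\Omega)=\{D=D^\top:\supp(D)\subseteq\supp(\Omega)\},\qquad
\cT(L)=\{D=D^\top:PDP=0\}.
\]
Equivalently, $\cT(L)$ consists of the matrices $UY+Y^\top U^\top$, where the columns of $U$ are a basis of $\col(L)$. The pair is \emph{transversal} if $\cS(\Omega)\cap\cT(L)=\{0\}$. The parameter space $\cQ$ of \cite{ZZW} consists of the transversal pairs with $\|\Omega\|_0\le\|\Omega^*\|_0$ and $\rank(L)\le\rank(L^*)$ for which the nonzero eigenvalues of $L$ are distinct.

Our condition asks for less. A \emph{clique} is a set of nodes that are pairwise joined by undirected edges; a single node is a clique. A \emph{clique vector} is a nonzero vector whose support is a clique.

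\begin{definition}\label{def:anchored}
A pair $(\Omega,B)$ is \emph{anchored} if there are no clique vectors $y$ and $z$, supported in different chain components, that satisfy both of the following:
\begin{itemize}
\item[(i)] $ay+bz\in\col(L)$ for some $(a,b)\neq(0,0)$;
\item[(ii)] $\supp\big(\Omega^{-1}zy^\top(I-B)\big)\subseteq\supp(B)$.
\end{itemize}
\end{definition}

For a DAG, this says that whenever $j\to k$ and $\pa(j)\subseteq\pa(k)$, no nonzero vector of $\col(L)$ is supported in $\{j,k\}$. Every pair with $B=0$ is anchored, because (ii) cannot hold. The definition is unaffected by rescaling the variables.

\begin{proposition}\label{prop:compare}
\begin{itemize}
\item[(a)] Every transversal pair is anchored. A pair is also anchored if its cliques have at most $c$ nodes and every nonzero vector of $\col(L)$ has more than $2c$ nonzero entries.
\item[(b)] Fix a chain graph with at least one arrow. Among the pairs with this graph, the transversal ones have Lebesgue measure zero.
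\item[(c)] Fix a chain graph, and let $c_\tau$ be the size of the largest clique in the chain component $\tau$. Suppose that each $\tau$ with $\pa(\tau)\neq\emptyset$ is $c_\tau$-connected, and that no node has more than $|\tau|-c_\tau$ children in such a $\tau$. Then, for almost every $\Omega$ and every $B$ with this graph, the pair is anchored.
\end{itemize}
\end{proposition}

Part (b) shows that transversality requires algebraic relations among the parameters, such as a rank of $B$ below what its support allows. A theorem for almost every $B$ on a given graph would therefore say nothing about the setting of \cite{ZZW}. We let $B^*$ be arbitrary and exclude only coincidences in $\Omega^*$.

\begin{definition}\label{def:regular}
Let $q\geq p$. The pair $(\Omega^*,B^*)$ is \emph{regular} if the following are constant as $W$ ranges over some neighborhood of $\Omega^*$ in $\cS(\Omega^*)$:
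\begin{itemize}
\item[(i)] $\supp\Omega_\pi(\Theta(W))$, $\supp B_\pi(\Theta(W))$ and $\rank L_\pi(\Theta(W))$, for every ordered partition $\pi$ of $[p]$;
\item[(ii)] the set of zero columns of $HW^{-1}$, which is always empty when $q=p$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:generic}
Let $q\ge p$. Fix any $B^*$, and any undirected graph that forms a chain graph with the arrows of $B^*$. Then $(\Omega^*,B^*)$ is regular for every $\Omega^*\succ0$ with this undirected graph, outside the zero set of a nonzero polynomial in the free entries of $\Omega^*$.
\end{proposition}

We now state the main result. The competing pair in it need not be regular.

\begin{theorem}\label{thm:ident}
Suppose that $(\Omega^*,B^*)$ is regular, and let $(\Omega,B)$ be any anchored representation of $\Theta^*$.
\begin{itemize}
\item[(a)] Each true chain component lies within a chain component of $(\Omega,B)$. No true arrow points from a later to an earlier block of a causal ordering of $(\Omega,B)$.
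\item[(b)] Either $(\Omega,B)=(\Omega^*,B^*)$, or $\supp(\Omega)$ strictly contains $\supp(\Omega^*)$.
\end{itemize}
Consequently, a regular anchored pair is the unique minimizer of $\|\Omega\|_0$ among the anchored representations of its precision matrix. Distinct regular anchored pairs give distinct distributions.
\end{theorem}

Together with Propositions \ref{prop:compare}(a) and \ref{prop:generic}, this gives the global form of Theorem 1 of \cite{ZZW}.

\begin{corollary}\label{cor:global}
For every $B^*$ and almost every $\Omega^*$, in the sense of Proposition \ref{prop:generic}, no pair in $\cQ$ other than $(\Omega^*,B^*)$ represents $\Theta^*$. This remains true if the rank bound and the eigenvalue condition are removed from $\cQ$, and ``transversal'' is weakened to ``anchored''.
\end{corollary}

\begin{remark}[{\bf The exceptional set}]
Example 1 in Section \ref{sec:examples} shows that ``almost every'' cannot be replaced by ``every''. A pair at which $\rank(L^*)$ drops because of a special choice of $\Omega^*$ is not regular, and is not covered. On the other hand, suppose that a transversal pair has $\rank(L^*)=2\rank(B^*)$, the largest value allowed by \eqref{eq:col}. The rank is then locally constant in $\Omega^*$, so $P$ varies continuously and transversality persists. Almost every nearby $\Omega^*$ gives a pair that is both transversal and regular.
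\end{remark}

The argument does not require all variables to be observed. As usual, an intervention replaces the equations of some nodes in the true model and leaves the other equations and the noise unchanged.

\begin{theorem}\label{thm:hidden}
Let $q\ge p$, and suppose that $(\Omega^*,B^*)$ is regular, with noise $\epsilon^*$. Let $(\Omega,B)$ be any anchored representation of the observed precision matrix $\Theta^*$. Write its noise as $\epsilon=(I-B)x_{[p]}=F\epsilon^*$, where $F=(I-B)H$.
\begin{itemize}
\item[(a)] For each true chain component $\tau^*$, the nonzero rows of $F_{\cdot,\tau^*}$ and the observed nodes of $\tau^*$ all lie in a single chain component of $(\Omega,B)$.
\item[(b)] For each chain component $\tau$ of $(\Omega,B)$, the equation $x_\tau=B_{\tau,\cdot}\,x_{[p]}+\epsilon_\tau$ remains valid, with the same $\epsilon_\tau$, under every intervention on observed nodes outside $\tau$.
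\end{itemize}
\end{theorem}

Thus no true noise variable enters the equations of two fitted components, and the entries of $B$ are causal effects. Nothing is assumed about the number or the position of the hidden nodes. Whether a representation is anchored can be decided from the observed distribution.

\subsection{Learning algorithm}\label{sec:alg}

Let $x^{(1)},\dots,x^{(n)}$ be independent observations with $n\geq p$. Put $\widehat\Sigma=n^{-1}\sum_i x^{(i)}x^{(i)\top}$ and $\widehat\Theta=\widehat\Sigma^{-1}$. The algorithm takes a threshold $\lambda>0$ and a list $\Pi$ of ordered partitions, which may depend on the data.

\emph{Fitting.} For each $\pi\in\Pi$, compute $\widetilde\Omega=\Omega_\pi(\widehat\Theta)$ and $\widetilde B=B_\pi(\widehat\Theta)$. Obtain $\widehat\Omega_\pi$ and $\widehat B_\pi$ by setting to zero their entries of absolute value at most $\lambda$. Let $\widehat P$ be the projection onto the span of the eigenvectors of $\widehat\Theta-\widetilde\Omega$ with eigenvalues in $[-\lambda,\lambda]$.

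\emph{Testing.} Let $\widehat{\mathcal Z}$ be the map that sets to zero the entries of a matrix in $\supp(\widehat B_\pi)$. Define
\begin{equation}\label{eq:margin}
\widehat\mu_\pi=\min_{y,z}\Big\{\big\|\widehat P(yz^\top-zy^\top)\widehat P\big\|_F^2+\big\|\widehat{\mathcal Z}\big(\widetilde\Omega^{-1}zy^\top(I-\widetilde B)\big)\big\|_F^2\Big\}^{1/2}.
\end{equation}
The minimum is over unit clique vectors in different components of the undirected graph of $\widehat\Omega_\pi$, and it is $+\infty$ if there is only one component. Accept $\pi$ if $\widehat\mu_\pi>\lambda$.

\emph{Selection.} Among the accepted partitions, choose one that minimizes $\|\widehat\Omega_\pi\|_0$. If none is accepted, use the partition with one block. Return $(\widehat\Omega,\widehat B)=(\widehat\Omega_\pi,\widehat B_\pi)$ and its graph $\widehat\cG$.

One may take $\Pi$ to be all ordered partitions, which needs no prior knowledge but is feasible only for small $p$. One may also use the orderings produced by the method of \cite{ZZW} over a grid of tuning parameters. If $\rank(L^*)\le K$ and every node has at most $d$ undirected neighbors, we use the following list $\Pi_{K,d}$. Run through all choices of
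\begin{itemize}
\item sets $\cI,\cJ\subseteq[p]$ with $|\cI|=|\cJ|\le K$ and $\widehat\Theta_{\cI,\cJ}$ invertible, the empty sets included;
\item an ordered set $X$ of at most $3K(d+1)$ nodes;
\item a set of at most $d$ neighbors for each node of $X$.
\end{itemize}
For each choice, put $\widehat R=\widehat\Theta-\widehat\Theta_{\cdot,\cJ}(\widehat\Theta_{\cI,\cJ})^{-1}\widehat\Theta_{\cI,\cdot}$. Form an undirected graph by joining each node of $X$ to its chosen neighbors, and joining distinct $a,b\notin X$ when $|\widehat R_{ab}|>\lambda$. Then place its components in order, one at a time. If $\cC$ is the union of those already placed, place next any remaining component $\tau$ that is disjoint from $X$ and satisfies
\begin{equation}\label{eq:ready}
\Big\|\big((\widehat\Sigma_{\cC\cup\tau,\cC\cup\tau})^{-1}\big)_{\tau,\tau}-\widehat R_{\tau,\tau}\Big\|_{\max}\le\lambda .
\end{equation}
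If there is no such $\tau$, place the component of the first unplaced node of $X$. If there is no such node either, abandon the choice. A completed partition $\pi$ is added to $\Pi_{K,d}$ if the undirected graph of $\widehat\Omega_\pi$ has maximum degree at most $d$.

The matrix $\widehat R$ is the residual of a skeleton approximation \cite{GTZ}. Rule \eqref{eq:ready} adapts the ordering by conditional variances in \cite{CDW,ZZW}.

\section{Asymptotic theory}\label{sec:theory}

In this section $\Omega_\pi$, $B_\pi$ and $L_\pi$ are evaluated at $\Theta^*$. Let $\mu_\pi$ be the quantity \eqref{eq:margin} computed from $\Theta^*$ with $\lambda=0$. Its two terms vanish exactly when conditions (i) and (ii) of Definition \ref{def:anchored}, respectively, hold. By compactness, $\mu_\pi>0$ if and only if $(\Omega_\pi,B_\pi)$ is anchored.

Consider, over all $\pi$, the entries of $\Omega_\pi$ and $B_\pi$, the eigenvalues of $L_\pi$, and the numbers $\mu_\pi$. Let $\Delta$ be the minimum of $1$ and their nonzero absolute values. There are finitely many of them, so $\Delta>0$.

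\begin{theorem}\label{thm:graph}
Suppose that the eigenvalues of $\Theta^*$ lie in $[1/\rho,\rho]$. There is a constant $C$, depending only on $\rho$, with the following property. If $\alpha\in(0,1)$, $0<\lambda\le\Delta/2$ and
\[
n\ge C\,\frac{p+\log(2/\alpha)}{\lambda^2\Delta^2},
\]
then both statements below hold on one event of probability at least $1-\alpha$.
\begin{itemize}
\item[(a)] For every ordered partition $\pi$, the matrices $\widehat\Omega_\pi$ and $\widehat B_\pi$ have the same sign patterns as $\Omega_\pi$ and $B_\pi$, and
\[
\|\widehat\Omega_\pi-\Omega_\pi\|_{\max}+\|\widehat B_\pi-B_\pi\|_{\max}\le C\sqrt{\frac{p+\log(2/\alpha)}{n}}.
\]
Moreover, $\widehat\mu_\pi>\lambda$ if and only if $(\Omega_\pi,B_\pi)$ is anchored.
\item[(b)] If $(\Omega^*,B^*)$ is regular and anchored, and $\Pi$ contains a partition compatible with it, then $\widehat\cG=\cG^*$. The signs of $(\widehat\Omega,\widehat B)$ are those of $(\Omega^*,B^*)$, and its error obeys the bound in (a).
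\end{itemize}
\end{theorem}

For a fixed regular anchored pair, take the full list and any $\lambda_n\to0$ with $\sqrt n\,\lambda_n\to\infty$. Theorem \ref{thm:graph} gives, for some $c>0$ and all large $n$,
\[
\Pr(\widehat\cG\ne\cG^*)\le 2e^{p-cn\lambda_n^2},\qquad
\|\widehat\Omega-\Omega^*\|_{\max}+\|\widehat B-B^*\|_{\max}=O_P(n^{-1/2}).
\]
Theorems 2 and 3 of \cite{ZZW} give the rates $n^{-1/2+2\eta}$ and $n^{-1/2+\eta}$, for small $\eta>0$, under transversality, distinct eigenvalues and irrepresentability. The last condition is restrictive even when $B^*=0$. It then includes a condition of the kind required by the graphical lasso, which can fail on four nodes \cite{Meinshausen}.

Part (a) concerns only $\Theta^*$. On the same event, the output estimates an anchored representation whatever the list is. So if the list misses the true ordering, or if there are hidden variables, Theorem \ref{thm:hidden} still applies to the representation being estimated, provided that the true pair is regular.

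\begin{theorem}\label{thm:list}
The list $\Pi_{K,d}$ has at most $(p+1)^{2K+3K(d+1)^2}$ members. For fixed $K$ and $d$, constructing it and running the algorithm take a number of arithmetic operations and eigendecompositions that is polynomial in $n$ and $p$.

Fix a true pair with $\rank(L^*)\le K$ and undirected degree at most $d$, and let $\lambda_n\to0$ with $\sqrt n\,\lambda_n\to\infty$. Then $\Pi_{K,d}$ contains a true causal ordering with probability tending to one. If the pair is also regular and anchored, the algorithm with this list satisfies $\Pr(\widehat\cG=\cG^*)\to1$ and has error $O_P(n^{-1/2})$.
\end{theorem}

\section{Numerical examples}\label{sec:examples}

The following examples are exact and can be checked by hand. We report no simulations.

{\bf Example 1.} This example shows that the conditions of \cite{ZZW} do not give global identifiability at every point. Let $A$ be the adjacency matrix of a cycle on five nodes, and let $E=\mathbf 1\mathbf 1^\top$ be the $5\times5$ matrix of ones. Then $\bar A=E-I-A$ is also the adjacency matrix of a five-cycle. Take
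\[
\Omega=\begin{pmatrix}17I-\bar A&0\\0&18I+A\end{pmatrix},\qquad
B=\begin{pmatrix}0&0\\E/10&0\end{pmatrix}.
\]
Since $AE=2E$ and $E^2=5E$,
\[
\Theta=\begin{pmatrix}18I+A&-2E\\-2E&18I+A\end{pmatrix},\qquad
L=\begin{pmatrix}E&-2E\\-2E&0\end{pmatrix}.
\]
The matrix $L$ has rank two, and its nonzero eigenvalues have opposite signs. A matrix in $\cS(\Omega)\cap\cT(L)$ is block diagonal. Each of its blocks has the form $\mathbf 1y^\top+y\mathbf 1^\top$ and vanishes on the edges of a five-cycle. The equations $y_i+y_j=0$ around an odd cycle force $y=0$, so the pair is transversal.

Exchanging the two groups of nodes leaves $\Theta$ unchanged. This gives a second representation in $\cQ$, with the same sparsity and rank, in which all 25 arrows are reversed.

{\bf Example 2.} This example shows that Theorem \ref{thm:ident} can orient an arrow that conditional independence cannot. Let $p=11$, let $\Omega$ be diagonal, let nodes $1,\dots,4$ have no parents, and set
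\begin{align*}
x_i&=x_1+x_2+x_3+x_4+\epsilon_i, && i=5,\dots,8,\\
x_i&=x_1+2x_2+3x_3+4x_4+x_5+\epsilon_i, && i=9,10,11.
\end{align*}
By \eqref{eq:col}, a vector of $\col(L)$ is a combination of $\Omega(e_9+e_{10}+e_{11})$, $\Omega(e_5+\dots+e_8)$ and the two distinct nonzero rows of $B$. If the first coefficient is nonzero, so are entries $9,10,11$. If the second is nonzero, so are entries $6,7,8$. If both vanish and the vector is nonzero, at least three of its first four entries are nonzero. Proposition \ref{prop:compare}(a) shows that the pair is anchored, so it is identified for almost all noise variances. Yet $\pa(9)=\pa(5)\cup\{5\}$, so reversing $5\to9$ gives a Markov equivalent DAG \cite{Chickering}.

{\bf Example 3.} Take an undirected cycle of length at least four, together with any positive number of mutually nonadjacent hubs. Let each hub point to a nonempty subset of the cycle that omits at least two nodes. By Propositions \ref{prop:compare}(c) and \ref{prop:generic}, the pair is regular and anchored for every choice of coefficients and almost every $\Omega$, whatever the rank of $B$. By Proposition \ref{prop:compare}(b), the conditions of \cite{ZZW} fail for almost all parameters on this graph.

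\section{Conclusion}\label{sec:conclusion}

For every coefficient matrix and almost every noise precision matrix, an anchored Gaussian chain graph model is the unique sparsest anchored representation of its distribution. This makes the identifiability theorem of \cite{ZZW} global under a weaker structural condition, and it leads to exact recovery without irrepresentability. Anchored representations also remain causally valid when some variables are hidden.

Some limitations remain. We have shown that being anchored is sufficient, but not that it is necessary. The margin $\Delta$ can be small when $p$ is large, and the estimator needs $n\ge p$. The running time has an exponent that grows with $K$ and $d$, unlike that of the convex program in \cite{ZZW}. We do not know whether this can be avoided under our assumptions.

\section*{Appendix: Proof of theorems}

We write $T=I-B$, and a dot above a matrix denotes its derivative at $s=0$. We use the following standard fact. If $L(s)$ is a smooth curve of symmetric matrices of constant rank, and $P$ projects onto $\ker L(0)$, then
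\begin{equation}\label{eq:tangent}
P\dot LP=0.
\end{equation}
To see this, write $L(s)$ in blocks according to $\col L(0)\oplus\ker L(0)$. For small $s$ the block $L_{11}(s)$ is invertible, and constancy of the rank gives $L_{22}(s)=L_{21}(s)L_{11}(s)^{-1}L_{12}(s)=O(s^2)$.

\begin{proof}[\bf Proof of Proposition \ref{prop:compare}]
(a) Suppose that clique vectors $y,z$ in different chain components satisfy condition (i) of Definition \ref{def:anchored}. Then $aPy=-bPz$. The matrix $D=a^2yy^\top-b^2zz^\top$ is nonzero, belongs to $\cS(\Omega)$ and satisfies $PDP=0$. Hence the pair is not transversal. For the second assertion, note that $ay+bz$ is a nonzero vector of $\col(L)$ with at most $2c$ nonzero entries.

(b) The matrix $L=T^\top\Omega T-\Omega$ is a polynomial in the free entries of $(\Omega,B)$. Its rank is therefore locally constant outside a null set. Suppose that a pair outside this null set is transversal. Let $j\to i$ be an arrow, and put $u=T^\top\Omega e_i$.

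Varying $\beta_{ij}$ gives $\dot L=-(e_ju^\top+ue_j^\top)$. By \eqref{eq:tangent}, either $Pe_j=0$ or $Pu=0$. The first is impossible, since it puts $e_je_j^\top$ in $\cS(\Omega)\cap\cT(L)$. Thus $Pu=0$.

Now vary $\Omega$ in the direction $D=e_ie_i^\top\Omega+\Omega e_ie_i^\top$, which belongs to $\cS(\Omega)$. This gives $\dot L=T^\top e_iu^\top+ue_i^\top T-D$, so $PDP=0$ by \eqref{eq:tangent}. Since $D_{ii}=2\omega_{ii}>0$, this contradicts transversality.

(c) Let $\tau$ have a parent, and let $X,Y\subseteq\tau$ satisfy $1\leq|X|=|Y|\le c_\tau$. By Menger's theorem, $X$ and $Y$ are joined by $|X|$ vertex-disjoint paths in $\tau$, some possibly of length zero. Let $A$ be the adjacency matrix of the union of these paths. The matrix $W=I-A/3$ is positive definite and belongs to $\cS(\Omega)$. By the Neumann series, $(W^{-1})_{Y,X}$ has exactly one nonzero entry in each row and each column. Hence $\det(\Omega^{-1})_{Y,X}$ is not identically zero as a rational function of the free entries of $\Omega$. For almost every $\Omega$, all these determinants are nonzero.

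Fix such an $\Omega$, and suppose that $y,z$ satisfy condition (ii) of Definition \ref{def:anchored}. Let $X=\supp(z)$ lie in the chain component $\tau$, and choose $j\in\supp(T^\top y)$. The nonzero vector $\Omega^{-1}z$ is supported on the children of $j$ in $\tau$. So $\tau$ has a parent, and $\Omega^{-1}z$ vanishes on some $Y\subseteq\tau$ with $|Y|=|X|$. Then $(\Omega^{-1})_{Y,X}$ is singular, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:generic}]
The space $\cS(\Omega^*)$ depends only on the undirected graph. Consider the entries of $HW^{-1}$ and, for all $\pi$, the entries of $\Omega_\pi(\Theta(W))$ and $B_\pi(\Theta(W))$ and the minors of $L_\pi(\Theta(W))$. These are finitely many rational functions on this space. They have no poles at positive definite $W$, because $H$ has full row rank. Multiply the numerators of those that are not identically zero. Near any positive definite point where this product is nonzero, each function is either always zero or never zero. Such a point is regular.
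\end{proof}

The next lemma is the main step in the proofs of Theorems \ref{thm:ident} and \ref{thm:hidden}.

\begin{lemma}\label{lem:key}
Let $(\Omega,B)$ be an anchored representation of $\Theta_0$, with causal ordering $\pi$. Let $\Theta_s$ be a smooth curve of positive definite matrices with $\dot\Theta=tt^\top$ for a vector $t$. Suppose that $\supp\Omega_\pi(\Theta_s)$, $\supp B_\pi(\Theta_s)$ and $\rank L_\pi(\Theta_s)$ are constant for small $s$. Then the support of $v=(T^\top)^{-1}t$ lies in one block of $\pi$.
\end{lemma}

\begin{proof}
Write $v=\sum_kv_k$, where $v_k$ is supported in $\pi_k$. Differentiate \eqref{eq:decomp} along the representations compatible with $\pi$. Multiplying by $(T^\top)^{-1}$ on the left and by $T^{-1}$ on the right gives
\[
vv^\top=\dot\Omega-\Omega\dot BT^{-1}-(\Omega\dot BT^{-1})^\top .
\]
Here $\dot\Omega$ is block diagonal and $\Omega\dot BT^{-1}$ is strictly block lower triangular. Therefore
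\begin{equation}\label{eq:deriv}
\dot\Omega=\sum_kv_kv_k^\top,\qquad \dot B=-\sum_{k>l}\Omega^{-1}v_kv_l^\top T .
\end{equation}
The supports are constant, so $\supp(\dot\Omega)\subseteq\supp(\Omega)$ and $\supp(\dot B)\subseteq\supp(B)$. In particular, each nonzero $v_k$ is a clique vector.

Suppose that at least two of the $v_k$ are nonzero. Let $y=v_l$ and $z=v_k$, with $l<k$, be the first two. The matrix $-\Omega^{-1}zy^\top T$ agrees with $\dot B$ in the rows indexed by $\pi_k$, and is zero in the other rows. So $y$ and $z$ satisfy condition (ii) of Definition \ref{def:anchored}.

Since $\dot L=tt^\top-\dot\Omega$, equations \eqref{eq:tangent} and \eqref{eq:deriv} give
\[
(Pt)(Pt)^\top=\sum_j(Pv_j)(Pv_j)^\top .
\]
The left side has rank at most one. The rank of the right side is the dimension of the span of the vectors $Pv_j$. Hence $Py$ and $Pz$ are linearly dependent. As $\ker P=\col(L)$, condition (i) also holds. This contradicts the assumption that the pair is anchored.
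\end{proof}

We prove Theorem \ref{thm:hidden} first, and then deduce Theorem \ref{thm:ident}.

\begin{proof}[\bf Proof of Theorem \ref{thm:hidden}]
Fix any causal ordering $\pi$ of $(\Omega,B)$. Blocks refer to $\pi$. Put $\phi_i=F(\Omega^*)^{-1}e_i$ for $i\in[q]$.

\emph{Step 1: perturbations of rank one.} Let $g=e_i$, or let $g=e_i+e_j$ for a true undirected edge $i-j$. Then $gg^\top\in\cS(\Omega^*)$. The curve $\Theta_s=\Theta(\Omega^*+sgg^\top)$ has
\[
\dot\Theta=tt^\top,\qquad t=\Theta^*H(\Omega^*)^{-1}g=T^\top\Omega F(\Omega^*)^{-1}g .
\]
By regularity, Lemma \ref{lem:key} applies, and $\Omega F(\Omega^*)^{-1}g$ is supported in one block. Since $\Omega^{-1}$ is block diagonal, the same holds for $F(\Omega^*)^{-1}g$. Thus each $\phi_i$ is supported in one block, and so is $\phi_i+\phi_j$ for each true undirected edge $i-j$.

\emph{Step 2: nonvanishing.} Let $\tau^*$ be a true chain component with $H_{\cdot,\tau^*}\ne0$. We claim that $\phi_i\ne0$ for all $i\in\tau^*$. Suppose that $\phi_i=0$. By condition (ii) of Definition \ref{def:regular}, $HW^{-1}e_i=0$ for all $W$ near $\Omega^*$ in $\cS(\Omega^*)$. By rationality, this holds for all positive definite $W\in\cS(\Omega^*)$. Differentiating with respect to $W_{ll}$ gives
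\[
(W^{-1})_{li}\,HW^{-1}e_l=0\qquad\text{for all }l .
\]
Take $W=I-A/q$, where $A$ is the adjacency matrix of the true undirected graph. The Neumann series gives $(W^{-1})_{li}>0$ for all $l\in\tau^*$. Hence $H_{\cdot,\tau^*}(W_{\tau^*,\tau^*})^{-1}=0$, which contradicts $H_{\cdot,\tau^*}\ne0$.

\emph{Step 3: each true component enters one block.} For such a $\tau^*$, Steps 1 and 2 show that $\phi_i$ and $\phi_j$ are supported in the same block whenever $i-j$ is an edge in $\tau^*$. By connectedness, one block supports all $\phi_i$ with $i\in\tau^*$. It also supports the columns of $F_{\cdot,\tau^*}=(\phi_i)_{i\in\tau^*}\Omega^*_{\tau^*,\tau^*}$. If instead $H_{\cdot,\tau^*}=0$, then $F_{\cdot,\tau^*}=0$.

\emph{Step 4: locating the block.} Let $H_0$ and $F_0=TH_0$ consist of the first $p$ columns of $H$ and $F$. The matrix $H_0$ is a principal submatrix of $(I-B^*)^{-1}$. It is therefore triangular with unit diagonal after a simultaneous reordering of rows and columns. In particular, $F_0$ is invertible.

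For $i\in[p]$, let $b(i)$ be the index of the block that contains $i$, and let $\kappa(i)$ be the index of the block that supports column $i$ of $F_0$. By linear independence, at most $|\pi_k|$ columns have $\kappa(i)=k$. There are $p$ columns in all, so exactly $|\pi_k|$ do. Hence $\sum_i\kappa(i)=\sum_ib(i)$. On the other hand,
\[
1=(H_0)_{ii}=\sum_{j\in\pi_{\kappa(i)}}(T^{-1})_{ij}(F_0)_{ji},
\]
and $T^{-1}$ is block lower triangular. This forces $\kappa(i)\le b(i)$. It follows that $\kappa(i)=b(i)$ for all $i$, so $F_0$ is block diagonal. With Step 3, this proves (a).

\emph{Step 5: interventions.} Intervene on a set $X\subseteq[p]\setminus\tau$. The resulting vector $x$ satisfies $(I-B^*)x=\epsilon^*+\xi$ for a random vector $\xi$ supported in $X$. Then $Tx_{[p]}=F\epsilon^*+F\xi$. By Step 4, $F_{\tau,X}=0$. Hence $(Tx_{[p]})_\tau=(F\epsilon^*)_\tau=\epsilon_\tau$, which is (b).
\end{proof}

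\begin{proof}[\bf Proof of Theorem \ref{thm:ident}]
Apply the preceding proof with $q=p$. Each true chain component lies in one block of $\pi$, and $M=F^{-1}$ is block diagonal. Since $I-B^*=MT$, the matrix $I-B^*$ is block lower triangular, and its diagonal blocks are those of $M$. This proves (a).

Every positive definite $W\in\cS(\Omega^*)$ is block diagonal, and $\Theta(W)=T^\top(M^\top WM)T$. By uniqueness of the representation compatible with $\pi$,
\[
\Omega_\pi(\Theta(W))=M^\top WM .
\]
This expression is linear in $W$, and by regularity its support equals $\supp(\Omega)$ for $W$ near $\Omega^*$. Hence $M^\top DM\in\cS(\Omega)$ for every $D\in\cS(\Omega^*)$.

For a true undirected edge $i-j$, take $D=e_ie_j^\top+e_je_i^\top$. There is no true arrow between $i$ and $j$, so $(M^\top DM)_{ij}=M_{ii}M_{jj}+M_{ji}M_{ij}=1$. Thus $\omega_{ij}\ne0$, and $\supp(\Omega)\supseteq\supp(\Omega^*)$.

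If some true arrow $j\to i$ lies inside a block, take $D=e_ie_i^\top$. Then $(M^\top DM)_{ij}=-\beta^*_{ij}\ne0$. So $\omega_{ij}\ne0=\omega^*_{ij}$, and the inclusion is strict. If no true arrow lies inside a block, then $M=I$ and $(\Omega,B)=(\Omega^*,B^*)$. This proves (b).

The uniqueness of the minimizer follows from (b). If two distinct regular anchored pairs had the same precision matrix, (b) would make each support strictly contain the other, which is impossible.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:graph}]
The constants $C_1,C_2,C_3\geq1$ below depend only on $\rho$. Let $\Sigma^*=(\Theta^*)^{-1}$ and $\delta=\|\widehat\Sigma-\Sigma^*\|_2$. For $n\ge p$, the singular values of an $n\times p$ standard Gaussian matrix are all within $\sqrt p+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ \cite[Theorem II.13]{DS}. Hence, with probability at least $1-\alpha$,
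\[
\delta\le C_1\sqrt{\{p+\log(2/\alpha)\}/n}.
\]
The rest of the proof is deterministic on this event. By taking $C$ large, we may assume that $\delta/(\lambda\Delta)$ is smaller than any prescribed constant depending on $\rho$. In particular, $\delta\le1/(2\rho)$.

All principal submatrices of $\widehat\Sigma$ and $\Sigma^*$, and all their Schur complements, then have eigenvalues in $[1/(2\rho),2\rho]$. Fix any $\pi$, and consider
\[
\widetilde\Omega,\qquad \widetilde\Omega^{-1},\qquad \widetilde L=\widehat\Theta-\widetilde\Omega,\qquad \widetilde B_{\pi_k,\cdot}\quad(k=1,\dots,m).
\]
By \eqref{eq:chol} and the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$, each of these matrices is within $C_2\delta$ of its population value in spectral norm, and both have spectral norm at most $C_2$. The constant does not depend on $\pi$, because the norm of a block diagonal matrix is the largest norm of its blocks.

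We may assume that $C_2\delta\le\lambda/2$. The nonzero population entries have absolute value at least $\Delta\ge2\lambda$. Thresholding therefore removes exactly the entries whose population value is zero, and the other entries have the correct signs. This also gives the error bound.

Let $P$ project onto $\ker L_\pi$. By Weyl's inequality, $\widehat P$ and $P$ have the same rank, and the eigenvalues of $\widetilde L$ outside $[-\lambda,\lambda]$ have absolute value at least $\Delta/2$. Hence
\[
\|\widehat P-P\|_2=\|(I-\widehat P)P\|_2\le\frac2\Delta\|\widetilde LP\|_2=\frac2\Delta\|(\widetilde L-L_\pi)P\|_2\le\frac{2C_2\delta}{\Delta}.
\]
Because the supports are correct, $\widehat\mu_\pi$ and $\mu_\pi$ are minima over the same set of $(y,z)$, and they use the same map $\widehat{\mathcal Z}$. If this set is empty, both are infinite. Otherwise each of $y,z$ is a unit vector supported in one block of $\pi$. The vectors $\widehat Py$, $\widehat Pz$, $\widetilde\Omega^{-1}z$ and $(I-\widetilde B)^\top y$ then have norm at most $1+C_2$, and are within $2C_2\delta/\Delta$ of their population values. Since $\|ab^\top\|_F=\|a\|_2\|b\|_2$, we obtain
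\[
|\widehat\mu_\pi-\mu_\pi|\le C_3\delta/\Delta\le\lambda/2 .
\]
Either $\mu_\pi=0$ or $\mu_\pi\ge2\lambda$. Thus $\widehat\mu_\pi>\lambda$ exactly when $\mu_\pi>0$, and (a) is proved.

Under the assumptions of (b), the accepted partitions include one that gives the true pair, and all of them give anchored representations. Also $\|\widehat\Omega_\pi\|_0=\|\Omega_\pi\|_0$ for every $\pi$. By Theorem \ref{thm:ident}, the selected partition has $(\Omega_\pi,B_\pi)=(\Omega^*,B^*)$. Now (b) follows from (a).
\end{proof}

The last proof uses a fact about sparse and low-rank matrices that needs no identifiability condition.

\begin{lemma}\label{lem:skeleton}
Let $\Theta=\Omega+L$, where $\rank(L)\le K$ and the graph of $\Omega\succ0$ has maximum degree at most $d$. There are sets $\cI,\cJ,X$ with $|\cI|=|\cJ|\le K$ and $|X|\le3K(d+1)$ such that $\Theta_{\cI,\cJ}$ is invertible and the matrix $R=\Theta-\Theta_{\cdot,\cJ}(\Theta_{\cI,\cJ})^{-1}\Theta_{\cI,\cdot}$ satisfies $R_{ab}=\omega_{ab}$ for all $a,b\notin X$.
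\end{lemma}

\begin{proof}
Choose $\cI$ and $\cJ$ of the largest common size such that $\Omega_{\cI,\cJ}=0$ and $L_{\cI,\cJ}$ is invertible, allowing empty sets. Then $|\cI|\le K$ and $\Theta_{\cI,\cJ}=L_{\cI,\cJ}$. Let $X_0$ consist of the nodes of $\cI\cup\cJ$ and their neighbors, so that $|X_0|\le2K(d+1)$.

Let $N$ be the submatrix of $L-L_{\cdot,\cJ}(L_{\cI,\cJ})^{-1}L_{\cI,\cdot}$ with rows and columns outside $X_0$. It has rank at most $K$, and $R_{ab}=\omega_{ab}+N_{ab}$ for $a,b\notin X_0$. If $\omega_{ab}=0$ and $N_{ab}\ne0$, then $\cI\cup\{a\}$ and $\cJ\cup\{b\}$ contradict maximality, by the determinant formula for Schur complements. So each column of $N$ has at most $d+1$ nonzero entries. At most $K$ columns span $\col(N)$, and hence $N$ has at most $K(d+1)$ nonzero rows. Add their indices to $X_0$ to obtain $X$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:list}]
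There are at most $(p+1)^{2K}$ choices of $(\cI,\cJ)$, and at most $(p+1)^{3K(d+1)^2}$ choices of the ordered set $X$ with its neighbors. Each choice gives at most one partition, at polynomial cost.

A graph of maximum degree $d$ has at most $2^dp$ cliques, each with at most $d+1$ nodes. For two given cliques, the squared objective in \eqref{eq:margin} is a quartic polynomial in at most $2(d+1)$ variables, and its coefficients can be computed at polynomial cost. By Tarski's quantifier elimination, the statement that its minimum over unit vectors exceeds $\lambda^2$ is a fixed Boolean combination of polynomial inequalities in these coefficients and $\lambda$. It can therefore be decided with a number of operations that depends only on $d$. This proves the assertions about computation.

Now apply Lemma \ref{lem:skeleton} to $\Theta^*=\Omega^*+L^*$, and fix a true causal ordering. Consider the choice that uses the resulting $\cI,\cJ,X$, orders $X$ consistently with this causal ordering, and gives each node of $X$ its true neighbors. Since $\widehat\Sigma-\Sigma^*=O_P(n^{-1/2})$, we have $\widehat R_{ab}-\omega^*_{ab}=O_P(n^{-1/2})$ for $a,b\notin X$. With probability tending to one, the undirected graph formed for this choice is the true one.

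Let $\cC$ be a union of true chain components with $\pa(\cC)\subseteq\cC$, and let $\tau$ be a true chain component outside $\cC$. The noise $\epsilon^*_\tau$ is independent of $(x_\cC,x_{\pa(\tau)})$, so
\[
\Cov(x_\tau\mid x_\cC)=(\Omega^*_{\tau,\tau})^{-1}+B^*_{\tau,\cC^c}\Cov(x_{\cC^c}\mid x_\cC)(B^*_{\tau,\cC^c})^\top .
\]
The conditional covariance on the right is positive definite, so the last term vanishes exactly when $\pa(\tau)\subseteq\cC$. The first matrix in \eqref{eq:ready} estimates $\Cov(x_\tau\mid x_\cC)^{-1}$ with error $O_P(n^{-1/2})$. Hence, with probability tending to one, for all such $\cC$ and all such $\tau$ disjoint from $X$, inequality \eqref{eq:ready} holds exactly when $\pa(\tau)\subseteq\cC$.

On these events we show by induction that each component is placed after its parents. This is clear when it is placed by \eqref{eq:ready}. Otherwise, consider the first unplaced component in the fixed true ordering. All its parents have been placed. It must meet $X$, since it would otherwise satisfy \eqref{eq:ready}. It therefore contains the first unplaced node of $X$, and it is the component that the algorithm places.

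The result is a true causal ordering. By Theorem \ref{thm:graph}(a), it passes the final degree check with probability tending to one. The remaining assertions follow from Theorem \ref{thm:graph}(b), whose event does not depend on the list.
\end{proof}

\end{document}
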